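\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\tN}{\widetilde{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Look-ahead adjoint path-kernel method]{Look-ahead adjoint path-kernel method for hypoelliptic diffusions and the stochastic 2D Navier--Stokes equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjoint path-kernel method computes parameter-gradients of unstable SDEs, but it needs noise in every direction.
We prove an adjoint path-kernel formula for degenerate noise and $C^2$ observables of polynomial growth.
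It covers smooth diffusions on closed manifolds under the parabolic H\"ormander condition, and the Lorenz 96 system with noise on two adjacent sites.
It also covers the 2D Navier--Stokes equation on the torus at any positive viscosity, with the noise and the unperturbed force acting on as few as four Fourier modes.
The finite-time estimator is unbiased, uses no second variations, and can be tuned so that any prescribed moment of its adjoint is bounded uniformly in time.
Under an accessibility condition, which we verify for the last two systems, one path of length $N$ gives the whole gradient of a stationary average with root-mean-square error $O(N^{-1/2}\log^{3/2}N)$.
The constants depend on the system and are not explicit.

The damping is computed on a rerun of each time window with slightly perturbed noise, so it sees the future approximately.
Some look-ahead is necessary in general: for the horizontal Brownian motion over a closed hyperbolic surface, every adapted square-integrable damping leaves exponential growth.
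On closed manifolds, our schedule stabilizes the tangent equation in $L^q$ whenever a linear control with exact knowledge of the future can do so.

\smallskip
\noindent\textbf{MSC2020 subject classification numbers.} 60H07, 60H15, 65C05, 65D25, 37M25.

\smallskip
\noindent\textbf{Keywords.} Linear response, Backpropagation, Likelihood ratio, Degenerate noise, Navier--Stokes equation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

Ni's adjoint path-kernel method \cite{APK} damps the adjoint equation of an unstable SDE and restores the removed part by a likelihood-ratio term.
That term divides by the diffusion coefficient, so every coordinate has to be noisy.
A fluid model, however, is often forced in a few directions only, while it is unstable in many others.
We prove an adjoint path-kernel formula for such models, over finite and infinite time.

We treat three classes of systems, each depending on a parameter $\gamma$ near $0$.
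\begin{itemize}
\item[(H)] The SDE $dx=F^\gamma(x)dt+\sum_{l=1}^m\sigma^\gamma_l(x)\circ dB^l$ on a closed manifold.
Here $\gamma$ is finite-dimensional, the coefficients are smooth in $(x,\gamma)$, and the parabolic H\"ormander condition holds everywhere at $\gamma=0$.
\item[(L)] The Lorenz 96 system on $d\ge4$ cyclic sites,
\[
dx^i=\big((x^{i+1}-x^{i-2})x^{i-1}-\kappa x^i+f^i\big)dt+\sigma\one_{i\in\{1,2\}}\,dB^i .
\]
\item[(N)] The Navier--Stokes equation for a mean-zero vorticity $x\in L^2(\mathbb T^2)$ with velocity $\mathsf u(x)$,
\[
dx=\big(\kappa\Delta x-\mathsf u(x)\cdot\nabla x+f\big)dt+\sigma\textstyle\sum_{l=1}^m q_l\,dB^l .
\]
The $q_l$ are the sines and cosines whose wave vectors lie in a finite set containing $(1,0)$ and $(1,1)$.
The unperturbed force $f$ lies in their span.
\end{itemize}
In (L) and (N), $\kappa,\sigma>0$ are arbitrary, and $\gamma$ is the perturbation of $(\kappa,\sigma,f)$.
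In (N) the perturbation of $f$ may be any mean-zero $L^2$ field, so there are infinitely many parameters.
An \emph{observable} is a $C^2$ function $\Phi$ that, together with its first two derivatives, grows at most polynomially.

Cut time into windows $[n,n+1]$, and let $B_n$ be the Brownian increment path on window $n$.
Let $J_n$, $p_n$, $A_n$ be the derivatives of $x_{n+1}$ with respect to $x_n$, to $\gamma$, and to a control $u\,dt$ added to $dB_n$.
Draw an independent Brownian path $B_n'$ and set
\begin{equation}\label{e:split}
\hat B_n=\sqrt{1-\eps^2}\,B_n+\eps B'_n,\qquad
\check B_n=\eps B_n-\sqrt{1-\eps^2}\,B'_n .
\end{equation}
Rerun the window from $x_n$ with the noise $\hat B_n$, and let $\hat J_n,\hat A_n$ be the derivatives along the rerun.
A \emph{look-ahead schedule} consists of $\eps\in(0,1)$, $\beta>0$ and a compact set $\cC$ of states.
It defines a gain $K_n$, a damped Jacobian $M_n$ and a kernel covector $\zeta_n$ by
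\begin{equation}\label{e:schedule}
\begin{gathered}
K_n=\one_{\cC}(x_n)\,\hat A_n^*(\beta+\hat A_n\hat A_n^*)^{-1}\hat J_n,\qquad M_n=J_n-A_nK_n,\\
\zeta_n\cdot v=\frac1\eps\int_0^1(K_nv)_t\cdot d\check B_{n,t}.
\end{gathered}
\end{equation}
The last integral is an ordinary It\^o integral, because $\check B_n$ is independent of $(x_n,\hat B_n)$.

\begin{theorem}[finite-time adjoint]\label{t:finite}
For each system in (H), (L) or (N) and each $q\ge2$, there is a look-ahead schedule with the following property.
For any $x_0$, any observable $\Phi$ and any constant $\bar\Phi$, define
\[
\nu_N=\nabla\Phi(x_N),\qquad \nu_n=M_n^*\nu_{n+1}+(\Phi(x_N)-\bar\Phi)\,\zeta_n .
\]
Then, at $\gamma=0$,
\[
\nabla_{x_0}\E\Phi(x_N)=\E\nu_0,\qquad
\nabla_\gamma\E\Phi(x^\gamma_N)=\E\sum_{n=0}^{N-1}p_n^*\nu_{n+1},\qquad
\sup_{N}\max_{n\le N}\E|\nu_n|^q<\infty .
\]
\end{theorem}

Call a system in (H) \emph{accessible} if there is a point with this property: for each of its neighborhoods, at some integer time the diffusion lies in that neighborhood with positive probability from every initial state.
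This holds if the manifold is connected and the $\sigma_l$ alone are bracket generating.

\begin{theorem}[infinite-time adjoint]\label{t:ergodic}
Take a system in (L) or (N), or an accessible system in (H), with the schedule constructed for Theorem~\ref{t:finite}.
Let $\mu^\gamma$ be any stationary measure at the parameter $\gamma$; at $\gamma=0$ it is unique.
For an observable $\Phi$, a constant $\bar\Phi$ and integers $N,W\ge1$, define $\nu_N=0$ and
\[
\nu_n=M_n^*\nu_{n+1}+\nabla\Phi(x_n)+\zeta_n\sum_{j=1}^W\big(\Phi(x_{n+j})-\bar\Phi\big),
\qquad
g_{N,W}=\frac1N\sum_{n=0}^{N-1}p_n^*\nu_{n+1}.
\]
Then $\mu^\gamma(\Phi)$ is Fr\'echet differentiable at $\gamma=0$, with some gradient $g_*$.
For every $x_0$ there are $C,c>0$, independent of $N$ and $W$, such that
\[
\big(\E|g_{N,W}-g_*|^2\big)^{1/2}\le C\big(W^{3/2}N^{-1/2}+e^{-cW}\big).
\]
If $x_0\sim\mu^0$, then also $\lim_{W\to\infty}\lim_{N\to\infty}g_{N,W}=g_*$ almost surely.
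\end{theorem}

Taking $W$ to be a large multiple of $\log N$ gives the rate in the abstract.
The norm is that of the whole parameter space.
For (N), one backward pass therefore estimates the sensitivity of, say, the mean enstrophy to the entire force field.
No hyperbolicity is assumed, and the number of noisy modes does not depend on the viscosity.

The schedules in \cite{APK} are adapted.
It is natural to ask whether an adapted matrix-valued schedule would already handle degenerate noise.
In general it does not.

\begin{theorem}[adapted schedules can fail]\label{t:fail}
Let $dx=E_1\circ dB^1+E_2\circ dB^2$ be the horizontal Brownian motion on the unit tangent bundle of a closed connected hyperbolic surface.
This is an accessible system in (H).
Let $u$ be adapted with $\E\int_0^N|u|^2dt<\infty$.
Let $v$ solve the tangent equation with the damping term $-\sum_lE_lu^l\,dt$, starting from a vertical unit vector.
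Then $\E|v_N|\ge e^N$.

Moreover, there are $c>0$ and finitely many fixed observables such that, for all large integers $N$ and all such $u$, the path-kernel estimator
\[
Y_\Phi=\nabla\Phi(x_N)\cdot v_N+\big(\Phi(x_N)-\E\Phi(x_N)\big)\int_0^Nu\cdot dB
\]
satisfies $\E|Y_\Phi|\ge ce^N$ for at least one of them.
\end{theorem}

With look-ahead, the only obstruction left is instability in directions that the noise cannot reach.
Let $J_{[T]},A_{[T]}$ be the derivatives over $[0,T]$, and let $\Pi_{[T]}$ be the orthogonal projection onto the complement of the range of $A_{[T]}$.

\begin{theorem}[exact scope]\label{t:scope}
Consider any smooth SDE on a closed manifold, with no bracket condition, and let $q\ge1$.
The following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{x_0}\E|\Pi_{[T]}J_{[T]}|^q<1$ for some $T$.
\item[(b)] Some look-ahead schedule, with windows of some length, gives $\sup_{x_0}\E|M_{n-1}\cdots M_0|^q\le\theta^n$ for all $n$, where $\theta<1$.
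\item[(c)] For some $T$ there is a random linear gain $K$, which may depend on $x_0$ and the whole noise, with $\sup_{x_0}\E|J_{[T]}-A_{[T]}K|^q<1$.
\end{itemize}
\end{theorem}

\subsection{Literature review}

\subsubsection{Linear response methods}

Plain backpropagation through chaos has exponentially growing variance.
Shadowing methods avoid this growth, but their theory rests on hyperbolicity \cite{LSS,shadow}.
For nondegenerate noise, Fang and Giles \cite{FG} stabilized the tangent equation by a spring term and compensated by a change of measure.
Ni's path-kernel formula \cite{PK} allows adapted schedules and parameters in the diffusion coefficient.
Its adjoint form is used for data assimilation in \cite{APK,branch}.
The stationary formulas in \cite{PK,APK} are formal.
The foliated kernel method \cite{foliated} allows singular noise when the perturbation is tangent to the noisy leaves.

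\subsubsection{Degenerate noise}

Derivative formulas with It\^o integrals are known for special structures, such as kinetic equations \cite{GW}.
For general hypoelliptic diffusions the known formulas come from Malliavin calculus \cite{Bismut,AT}.

The closest work is that of Hairer and Mattingly \cite{HM06}, who proved the ergodicity of (N).
The regularized gain $A^*(\beta+AA^*)^{-1}J$ is theirs; a related approximate inverse is used for bounded noise in \cite{KNS}.
They evaluate the gain on the true path.
Their weight is therefore a Skorokhod integral, which involves the Malliavin derivative of the gain and hence the second variation of the flow.
Exponential mixing was proved in \cite{HM08}, and Hairer and Majda \cite{HMa} deduced the existence of linear response from such estimates.
We do not claim mixing or the existence of the response as new.
We include short proofs along their lines because we need these facts in particular norms.

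The new step is to evaluate the gain on the rerun, so that it is never differentiated.
The rotation \eqref{e:split} is the one in Mehler's formula \cite{Nualart}.
Conditionally on the true path, $\zeta_n$ averages to the Skorokhod integral of an Ornstein--Uhlenbeck smoothing of the gain.
We know of no earlier estimator without second variations that has time-uniform bounds for (H), (L) or (N).

Coupling theory has a parallel distinction between adapted and anticipating constructions.
Bonnefont and Juillet \cite{BJ} found obstructions to co-adapted couplings on the Heisenberg group, and Theorem~\ref{t:fail} is in that spirit.
Banerjee and Kendall \cite{BK} used finite look-ahead to couple the Kolmogorov diffusion.

\subsection{Structure of the paper}

Section~\ref{s:notation} lists five abstract assumptions.
Section~\ref{s:derive} proves Theorems~\ref{t:finite} and~\ref{t:ergodic} under them and describes the computation.
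Section~\ref{s:examples} verifies the assumptions for (H), (L) and (N).
Section~\ref{s:limits} proves Theorems~\ref{t:fail} and~\ref{t:scope}.

\section{Notations and Preparations}\label{s:notation}

The state space $\cX$ is a separable Hilbert space $H$, or a closed manifold embedded in a Euclidean space $H$.
On a manifold, gradients are Riemannian, second derivatives are covariant, and $J$ is extended by zero on the normal space.
The parameter lies in a small ball of a separable Hilbert space $\Gamma$, and $\gamma=0$ when it is omitted.
Controls lie in $\cU=L^2([0,1];\R^m)$.

We write $|\cdot|$ for vector and operator norms, and $\|Y\|_k=(\E|Y|^k)^{1/k}$.
The time-one map is $S^\gamma(x,B)$, so $x_{n+1}=S(x_n,B_n)$, and $P^\gamma$ is its Markov operator.
The $\sigma$-algebra $\cF_n$ is generated by $x_0$ and $(B_k,B'_k)_{k<n}$.
Set $M_{n:k}=M_{k-1}\cdots M_n$ and $M_{n:n}=I$.

\begin{itemize}
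\item[(A1)] Almost surely $S^\gamma(x,B)$ is $C^2$ in $(x,\gamma)$, and $J=\partial_xS$ is compact.
There is a Hilbert--Schmidt operator $A(x,B):\cU\to H$, continuous in probability in $x$ for the operator norm, with this property.
For each $x$ and each bounded $u\in\cU$ with primitive $h$, the process $t\mapsto S(x,B+th)$ has a $C^1$ version with derivative $A(x,B+th)u$.
\item[(A2)] Let $\Theta=1+|DS^\gamma|+|D^2S^\gamma|+|A|_{\rm HS}$, where $D$ is the derivative in $(x,\gamma)$.
There are a continuous $V\ge1$ and $r\in(0,1)$ such that, uniformly in $\gamma$,
\[
P^\gamma V\le CV^r,\qquad \E\Theta^k\le C_kV(x)\quad\text{for all }k.
\]
\item[(A3)] For each $R$, the laws of $S^\gamma(x,B)$ over all $\gamma$ and all $x$ with $V(x)\le R$ are tight.
\item[(A4)] Let $\Pi$ project onto the orthogonal complement of the range of $A$.
For each $x$, $\Pi J=0$ almost surely.
\item[(A5)] There is $x_*$ such that, for all $R,\delta>0$, some $n$ gives $\inf_{V(x_0)\le R}\Prob(|x_n-x_*|<\delta)>0$.
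\end{itemize}
In this setting an observable is a $C^2$ function with $|\Phi|+|\nabla\Phi|+|\nabla^2\Phi|\le C_sV^s$ for every $s>0$.
Theorem~\ref{t:finite} will use (A1)--(A4), and Theorem~\ref{t:ergodic} all five assumptions.

Put $\rho=V^{1/4}$ and $r'=(1+r)/2$.
By (A2), $\|\Theta\|_k\le C_{k,s}V^s$ for all $k$ and all $s>0$.
The Jensen and H\"older inequalities then give, uniformly in $\gamma$,
\begin{equation}\label{e:moments}
(P^\gamma)^nV^s\le CV^{sr^n}\quad(0<s\le1),\qquad
\|\Theta^k\rho(S^\gamma)\|_2\le C_k\,\rho(x)^{r'} .
\end{equation}
In particular, if $\E V(x_0)<\infty$, every moment of $p_n$, $\Phi(x_n)$ and $\nabla\Phi(x_n)$ is bounded in $n$.
Since $P^\gamma V\le V/2+C$, every stationary measure has $\mu^\gamma(V)\le C$.
By (A3) and the Krylov--Bogoliubov argument, stationary measures exist and form a tight family.

Write $|g|_\rho=\sup|g|/\rho$, and let $\cB$ be the space of $C^1$ functions with $|g|_\rho+|\nabla g|_\rho<\infty$.
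The bound \eqref{e:moments} supplies the uniform integrability needed to differentiate under the expectation.
Thus $P$ maps $\cB$ to itself, and
\begin{equation}\label{e:chain}
\nabla Pg(x)=\E[J^*\nabla g(S)],\qquad
|\nabla^2Pg|_\rho\le C\big(|\nabla g|_\rho+|\nabla^2g|_\rho\big)\ \text{ if }g\in C^2 .
\end{equation}

The paths $\hat B,\check B$ in \eqref{e:split} are independent Brownian motions, and
\begin{equation}\label{e:recombine}
B=\sqrt{1-\eps^2}\,\hat B+\eps\check B .
\end{equation}
Given $(x,\hat B)$, the covector $\zeta$ is a centered Gaussian in $H$ with mean square $\eps^{-2}|K|_{\rm HS}^2$.
Also $|K|_{\rm HS}\le\beta^{-1}|\hat A|_{\rm HS}|\hat J|\one_\cC(x)$, and $V$ is bounded on $\cC$.
Hence
\begin{equation}\label{e:zeta}
\E[\zeta_n\mid\cF_n]=0,\qquad \E\big[|\zeta_n|^k\rho(x_{n+1})\mid\cF_n\big]\le C_k\quad(k\ge1).
\end{equation}

\section{Deriving the adjoint}\label{s:derive}

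\subsection{One window}

Every look-ahead schedule is unbiased, whether or not it damps.

\begin{lemma}\label{l:one}
Assume (A1) and (A2). For every $g\in\cB$,
\[
\nabla Pg(x)=\E\big[M^*\nabla g(S)+g(S)\,\zeta\big].
\]
\end{lemma}

\begin{proof}
By \eqref{e:chain}, it suffices to show that
\begin{equation}\label{e:ibp}
\E[\nabla g(S)\cdot Au]=\frac1\eps\,\E\Big[g(S)\int_0^1u\cdot d\check B\Big]
\end{equation}
for every $\hat B$-measurable $u\in L^2(\Omega;\cU)$, and then to take $u=Kv$.
Both $g(S)$ and $A^*\nabla g(S)$ are square integrable, so both sides are continuous in $u$.
We may therefore assume that $u=\chi(\hat B)w$, where $\chi$ is bounded and $w\in\cU$ is bounded and deterministic.

Let $h$ be the primitive of $w$, and let $\mathcal E_t=\exp(t\int w\cdot d\check B-t^2|w|^2/2)$.
By \eqref{e:recombine}, shifting $\check B$ by $th$ shifts $B$ by $\eps th$ and leaves $\hat B$ fixed.
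The Cameron--Martin theorem gives $\E[\chi Q(B+\eps th)]=\E[\chi Q(B)\mathcal E_t]$ for every square-integrable $Q$.
Apply it to $Q=g(S)$ and to $Q=\nabla g(S)\cdot Aw$.
With (A1), this yields
\[
\E[\chi\,g(S)(\mathcal E_t-1)]=\eps\int_0^t\E[\chi\,\nabla g(S)\cdot Aw\;\mathcal E_s]\,ds .
\]
Dividing by $t$ and letting $t\to0$ proves \eqref{e:ibp}.
\end{proof}

The next lemma says that a gain computed on the rerun is almost as effective as the best gain computed on the true path.

\begin{lemma}\label{l:rerun}
Assume (A1) and (A2).
Let $\cC$ be compact, $k\ge1$, and $a>\sup_{x\in\cC}\|\Pi J\|_k$.
Then there are $\beta,\eps$ such that $\sup_{x\in\cC}\|M\|_k<a$.
\end{lemma}

\begin{proof}
Let $R_\beta=\beta(\beta+AA^*)^{-1}J$.
By the spectral theorem, $|R_\beta|\le|J|$, the norm $|R_\beta|$ decreases as $\beta\downarrow0$, and $\beta(\beta+AA^*)^{-1}\to\Pi$ strongly.
Since $J$ is compact, $R_\beta\to\Pi J$ in norm.
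So the functions $x\mapsto\|R_\beta\|_k$ decrease to $\|\Pi J\|_k$.
They are continuous by (A1) and (A2).
The increasing open sets $\{x:\|R_\beta\|_k<a\}$ cover $\cC$, so we can fix $\beta$ with $\max_\cC\|R_\beta\|_k<a$.

For $x\in\cC$ we have $\hat J-\hat AK=\hat R_\beta$ and $|K|\le|\hat J|/(2\sqrt\beta)$. Hence
\begin{equation}\label{e:M}
|M|\le|\hat R_\beta|+|J-\hat J|+\frac{|A-\hat A|\,|\hat J|}{2\sqrt\beta}.
\end{equation}
Since $\hat R_\beta$ has the law of $R_\beta$, it remains to show that $\|J-\hat J\|_{2k}+\|A-\hat A\|_{2k}\to0$ as $\eps\to0$, uniformly on $\cC$.

Consider the $L^{2k}$ functions $Q$ on Wiener space with values in a separable Banach space.
The linear maps $Q\mapsto Q(B)-Q(\hat B)$ have norm at most $2$.
They tend to zero on bounded continuous $Q$, because $\hat B\to B$ uniformly.
Such $Q$ are dense, so the maps tend to zero uniformly on compact subsets of $L^{2k}$.
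Compact operators form a separable space, and $x\mapsto(J,A)(x,\cdot)$ is continuous into $L^{2k}$.
The image of $\cC$ is therefore such a compact subset.
\end{proof}

\subsection{Finite-time adjoint}

Outside $\cC$ the schedule does nothing, and the return of the state compensates for the growth of the tangent.

\begin{lemma}\label{l:damp}
Assume (A1)--(A4). For every $k\ge1$ there is a look-ahead schedule such that, for all $x_0$ and $n$,
\begin{equation}\label{e:damp}
\E\big[|M_{0:n}|^k\rho(x_n)\big]\le C2^{-kn}\rho(x_0).
\end{equation}
The same schedule satisfies \eqref{e:damp} with any exponent in $[1,k]$.
\end{lemma}

\begin{proof}
Let $\theta=2^{-k}$. By \eqref{e:moments}, for every event $\Omega'$,
\[
\E\big[|J|^k\rho(S)\one_{\Omega'}\big]\le C_0\,\rho(x)^{r'}\,\Prob(\Omega')^{1/2}.
\]
Choose $R$ so that $C_0\rho^{r'}\le\theta\rho/2$ wherever $V>R$.
By (A3), choose a compact $\cC$ such that $C_0\Prob(S\notin\cC)^{1/2}\le\theta/2$ wherever $V\le R$.
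Then
\[
\E\big[|J|^k\rho(S)\one_{S\notin\cC}\big]\le\theta\rho(x)/2\qquad\text{for all }x.
\]
Let $L=\max(1,2C_0/\theta)$. Define $\tilde\rho=\rho$ on $\cC$ and $\tilde\rho=L\rho$ elsewhere.
For $x\notin\cC$ we have $M=J$, so
\[
\E\big[|M|^k\tilde\rho(S)\big]\le(C_0+L\theta/2)\,\rho(x)\le\theta\tilde\rho(x).
\]
For $x\in\cC$, the left side is at most $CL\|M\|_{2k}^k\,\rho(x)$.
By (A4) and Lemma~\ref{l:rerun}, we can choose $\beta,\eps$ so that this is also at most $\theta\tilde\rho(x)$.
Iterating with the Markov property proves \eqref{e:damp}.
Smaller exponents follow from \eqref{e:moments} and H\"older's inequality for the measure $\rho(x_n)\,d\Prob$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite} under (A1)--(A4)]
Take the schedule of Lemma~\ref{l:damp} with $k=2q$. We claim that
\begin{equation}\label{e:cond}
\E[\nu_n\mid\cF_n]=\nabla P^{N-n}\Phi(x_n).
\end{equation}
This holds for $n=N$.
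If it holds for $n+1$, then with $g=P^{N-n-1}\Phi$,
\[
\E[\nu_n\mid\cF_{n+1}]=M_n^*\nabla g(x_{n+1})+(g(x_{n+1})-\bar\Phi)\zeta_n .
\]
Lemma~\ref{l:one} and \eqref{e:zeta} now give \eqref{e:cond} for $n$.
The case $n=0$ is the first formula of the theorem.

For fixed $N$, the pathwise derivative of $\Phi(x^\gamma_N)$ has moments bounded uniformly in $\gamma$.
We may thus differentiate under the expectation and condition on $\cF_{n+1}$, which gives
\[
\nabla_\gamma\E\Phi(x_N^\gamma)=\sum_{n<N}\E\big[p_n^*\nabla P^{N-n-1}\Phi(x_{n+1})\big].
\]
Since $p_n$ is $\cF_{n+1}$-measurable, \eqref{e:cond} turns this into the second formula.

Finally,
\[
\nu_n=M_{n:N}^*\nabla\Phi(x_N)+(\Phi(x_N)-\bar\Phi)\sum_{j=n}^{N-1}M_{n:j}^*\zeta_j .
\]
By \eqref{e:damp} and \eqref{e:moments}, $\|M_{n:j}\|_{2q}\le C2^{-(j-n)}$.
All moments of the other factors are uniformly bounded.
H\"older's inequality gives $\|\nu_n\|_q\le C$.
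\end{proof}

\subsection{Infinite-time adjoint}

We now assume (A1)--(A5) and fix a schedule satisfying \eqref{e:damp} with $k=4$.
Let $\mu$ be a stationary measure at $\gamma=0$.

\begin{lemma}\label{l:mix}
There are $C,c>0$ such that, for all $g\in\cB$,
\[
|P^ng-\mu(g)|_\rho+|\nabla P^ng|_\rho\le Ce^{-cn}\big(|g|_\rho+|\nabla g|_\rho\big).
\]
In particular, $\mu$ is unique.
\end{lemma}

\begin{proof}
Let $[g]=\inf_{a\in\R}|g-a|_\rho$. Iterating Lemma~\ref{l:one} gives
\[
\nabla P^ng(x_0)=\E\big[M_{0:n}^*\nabla g(x_n)\big]+\sum_{j<n}\E\big[M_{0:j}^*\zeta_j\,(P^{n-1-j}g)(x_{j+1})\big].
\]
By \eqref{e:zeta} and \eqref{e:damp}, it follows that
\begin{equation}\label{e:DF}
|\nabla P^ng|_\rho\le C2^{-n}|\nabla g|_\rho+C\sum_{j<n}2^{-j}[P^{n-1-j}g].
\end{equation}
Let $|g|_\rho+|\nabla g|_\rho\le1$.
By \eqref{e:moments} and \eqref{e:DF}, the functions $P^ng$ are uniformly bounded in $\cB$.
We show that $[P^ng]\to0$ uniformly in $g$.

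Run two independent copies of the chain, from $x$ and from $x_*$.
Let $\tau$ be the first time at which both are within a small distance $\delta$ of $x_*$.
Because $PV\le V/2+C$, the pair returns to a fixed sublevel set with geometric tails.
By (A5), each return gives a fixed positive chance that $\tau$ occurs within a fixed number of steps.
Hence $\Prob(\tau>n)\to0$ uniformly over $V(x)\le R$.
For these $x$, the strong Markov property and the gradient bound near $x_*$ give
\[
|P^ng(x)-P^ng(x_*)|\le C\delta+C_R\,\Prob(\tau>n)^{1/2}.
\]
For $V(x)>R$ and $n\ge1$, \eqref{e:moments} bounds the left side by $CR^{-(1-r)/4}\rho(x)$.
Let $n\to\infty$, then $\delta\to0$ and $R\to\infty$.
This proves the uniform convergence of $[P^ng]$ to zero.

By \eqref{e:DF}, $|\nabla P^ng|_\rho\to0$ uniformly too.
So some power of $P$ halves the seminorm $[g]+|\nabla g|_\rho$.
The lemma follows, since $|g-\mu(g)|_\rho\le(1+\mu(\rho))[g]$.
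\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ergodic} under (A1)--(A5)]
Let $\Psi_W=\sum_{j<W}(P^j\Phi-\mu(\Phi))$ and $\Psi=\lim_W\Psi_W$.
By Lemma~\ref{l:mix}, $\Psi\in\cB$, $|\Psi-\Psi_W|_\rho\le Ce^{-cW}$, and $\Psi-P\Psi=\Phi-\mu(\Phi)$.

\emph{Step 1: the gradient.}
Define $G^\gamma(x)=\E[(\partial_\gamma S^\gamma)^*\nabla\Psi(S^\gamma)]\in\Gamma$ and $G=G^0$.
This function is continuous in $(x,\gamma)$, and $|G^\gamma|\le C\rho$.
Stationarity gives
\[
\mu^\gamma(\Phi)-\mu(\Phi)=\mu^\gamma(P^\gamma\Psi-P\Psi)=\gamma\cdot\int_0^1\mu^\gamma(G^{s\gamma})\,ds .
\]
So $\mu^\gamma(\Phi)\to\mu(\Phi)$ for every observable, and by tightness $\mu^\gamma\to\mu$ weakly.
Tightness, continuity and $\mu^\gamma(\rho^4)\le C$ then show that the integral tends to $\mu(G)$.
Thus the Fr\'echet gradient exists and is $g_*=\mu(G)$.

\emph{Step 2: time averages of $G$.}
Write $G=\sum_jG_j$ with $G_j(x)=\E[p^*\nabla P^j\Phi(S)]$.
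Lemma~\ref{l:mix} gives $|G_j|_\rho\le Ce^{-cj}$.
Equations \eqref{e:moments} and \eqref{e:chain} give $|\nabla G_j|_\rho\le C^{j+1}$.
Apply Lemma~\ref{l:mix} to $e\cdot G_j$ for every unit vector $e\in\Gamma$.
Together with \eqref{e:moments}, this yields
\[
\sum_{k\ge0}|P^kG-g_*|_\rho\le C\sum_{j,k\ge0}\min\big(e^{-cj},C^{j}e^{-ck}\big)<\infty .
\]
Expanding the square and using $\sup_n\E\rho(x_n)^2<\infty$, we obtain
\begin{equation}\label{e:avg}
\Big\|\frac1N\sum_{n<N}G(x_n)-g_*\Big\|_2\le CN^{-1/2}.
\end{equation}

\emph{Step 3: the bias.}
Set
\[
\omega_n=\nabla\Phi(x_n)+\zeta_n\sum_{j=1}^W(\Phi(x_{n+j})-\bar\Phi),
\qquad h_W(x_0)=\sum_{k\ge0}\E[M_{0:k}^*\omega_k].
\]
Conditioning on $\cF_{k+1}$ and using \eqref{e:zeta}, we find
\[
h_W(x_0)=\sum_{k\ge0}\E\big[M_{0:k}^*\big(\nabla\Phi(x_k)+\zeta_k\Psi_W(x_{k+1})\big)\big].
\]
On the other hand, Lemma~\ref{l:one} gives $\nabla\Psi(x_0)=\nabla\Phi(x_0)+\E[M_0^*\nabla\Psi(x_1)+\zeta_0\Psi(x_1)]$.
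Iterate this identity; the remainder vanishes by \eqref{e:damp}.
We get the same series with $\Psi$ in place of $\Psi_W$.
Hence $|h_W-\nabla\Psi|_\rho\le Ce^{-cW}$, and the function $\bar G_W(x)=\E[p^*h_W(S)]$ satisfies
\begin{equation}\label{e:bias}
|\bar G_W-G|_\rho\le Ce^{-cW}.
\end{equation}

\emph{Step 4: the fluctuation.}
For $k\ge1$ let $Y_{n,k}=p_n^*M_{n+1:n+k}^*\,\omega_{n+k}$. Then
\[
\|Y_{n,k}\|_2\le\|p_n\|_8\,\|M_{n+1:n+k}\|_4\,\|\omega_{n+k}\|_8\le CW2^{-k}.
\]
The quantity $Ng_{N,W}$ is the sum of $Y_{n,k}$ over $n+k<N$. Therefore
\begin{equation}\label{e:edge}
\Big\|g_{N,W}-\frac1N\sum_{n<N}\sum_{k\ge1}Y_{n,k}\Big\|_2\le\frac{CW}N .
\end{equation}
By the Markov property, $\sum_k\E[Y_{n,k}\mid\cF_n]=\bar G_W(x_n)$.
The variable $Y_{n,k}$ is $\cF_{n+k+W}$-measurable.
So, for fixed $k$, the centered variables $Y_{n,k}-\E[Y_{n,k}\mid\cF_n]$ are orthogonal when their indices $n$ differ by at least $k+W$.
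It follows that
\[
\Big\|\sum_{n<N}\Big(\sum_kY_{n,k}-\bar G_W(x_n)\Big)\Big\|_2\le\sum_kCW2^{-k}\sqrt{N(k+W)}\le CW^{3/2}\sqrt N .
\]
Combining this with \eqref{e:avg}, \eqref{e:bias} and \eqref{e:edge} proves the error bound.

If $x_0\sim\mu$, the sequence $\sum_kY_{n,k}$ is stationary, and it is ergodic because $\mu$ is unique.
Its averages converge almost surely to $\mu(\bar G_W)$.
The difference in \eqref{e:edge} has summable second moments, so it tends to zero almost surely.
Now let $W\to\infty$ and use \eqref{e:bias}.
\end{proof}

\subsection{How to use}

The forward simulation is unchanged.
As in \cite{APK}, its Brownian increments are stored, so the future of each window is already available in the backward pass.
Consider the recursion of Theorem~\ref{t:finite} on a window with $x_n\in\cC$.
After the rerun, one solves
\[
(\beta+\hat A_n\hat A_n^*)\,y=\hat A_n\big(\eps^{-1}(\Phi(x_N)-\bar\Phi)\,d\check B_n/dt-A_n^*\nu_{n+1}\big),
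\qquad \nu_n=J_n^*\nu_{n+1}+\hat J_n^*y .
\]
Applying $\hat A_n$ is a forced tangent solve, and applying $\hat A_n^*$ is an adjoint solve.
The system has the form of a linear weak-constraint 4D-Var problem on one window.
Its condition number is at most $1+|\hat A_n|^2/\beta$, whose moments are bounded in time.
The solve is shared by all parameters.

If the loss is a sum over observation times, one adds the corresponding adjoints.
The single term $p_n^*\nu_{n+1}$ estimates the gradient for a correction that acts only on window $n$.
Lemma~\ref{l:one} holds for any Hilbert--Schmidt gain with finite moments that depends only on $(x_n,\hat B_n)$.
A gain from a coarse model may therefore damp less, but it causes no bias in the finite-time formulas.

The schedule is obtained by compactness.
By \eqref{e:M}, $\beta$ must be small enough to damp the rerun, and the mismatch between the two runs must be small compared with $\sqrt\beta$.
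We give no bound on the constants as the noise or the viscosity tends to zero.
We also do not analyze discretization errors.

\section{Examples: verifying the assumptions}\label{s:examples}

We use the following form of H\"ormander's theorem \cite{Bismut,Nualart}.
Suppose that a finite-dimensional SDE has smooth coefficients with bounded derivatives and satisfies the parabolic H\"ormander condition at $x_0$.
Then, for every $t>0$, the matrix $\int_0^tJ_{[s]}^{-1}\sigma\sigma^*(x_s)(J_{[s]}^{-1})^*ds$ is almost surely invertible.
This matrix increases with $t$, and for small $t$ it involves only the coefficients near $x_0$.
So the conclusion extends to manifolds and to nonexplosive SDEs with smooth coefficients.
It says that $A$ maps onto the tangent space at $x_1$, which is (A4).

\subsection{Diffusions on closed manifolds}

Take $V=1$.
The solution is smooth in the initial state and in finite-dimensional parameters, and its derivatives have bounded moments of all orders \cite{Kunita}.
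The shift by $th$ in (A1) is one such parameter.
It gives $Au=\int_0^1J_{s,1}\sigma(x_s)u_s\,ds$, where $J_{s,1}$ is the tangent propagator from time $s$ to time $1$.
Thus (A1)--(A3) hold for any smooth SDE and any window length, and (A4) holds in class (H).

The probability of an open set is lower semicontinuous in $x_0$, so accessibility implies (A5).
If the manifold is connected and the $\sigma_l$ are bracket generating, accessibility follows from Chow's theorem and the support theorem \cite{SV}.

\subsection{Lorenz 96 and Navier--Stokes: regularity and moments}

Both systems have the form
\[
dx=\big(\kappa\Delta x+\cN(x,x)+f\big)dt+\sigma\textstyle\sum_lq_l\,dB^l
\]
with $\cN$ bilinear. Put $\tN(x,\xi)=\cN(x,\xi)+\cN(\xi,x)$.
For (N), $\cN(x,\xi)=-\mathsf u(x)\cdot\nabla\xi$, the torus has side $2\pi$, and $|\cdot|_{\pm1}$ are the $H^{\pm1}$ norms.
For (L), read $\Delta=-I$ and $|\cdot|_{\pm1}=|\cdot|$.
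In both cases $|x|\le|x|_1$ and
\begin{equation}\label{e:bilinear}
\cN(x,x)\cdot x=0,\quad
|\tN(x,\xi)\cdot\xi|\le C|x|_1|\xi|_1^{1/2}|\xi|^{3/2},\quad
|\cN(x,\xi)|_{-1}\le C|x|_1|\xi| .
\end{equation}
For (N), these follow from $\operatorname{div}\mathsf u=0$ and $\sup|\mathsf u(\xi)|\le C|\xi|^{1/2}|\xi|_1^{1/2}$.
By \eqref{e:bilinear} and the Young and Gronwall inequalities, the solution of $\dot\xi=\kappa\Delta\xi+\tN(x_t,\xi)+b_t$ satisfies
\begin{equation}\label{e:linear}
\sup_{t\le1}|\xi_t|^2+\int_0^1|\xi|_1^2\,dt
\le C\exp\Big(C\int_0^1|x|_1^{4/3}dt\Big)\Big(|\xi_0|^2+\int_0^1|b|_{-1}^2\,dt\Big).
\end{equation}

The process $y=x-\sigma\sum_lq_lB^l$ solves a deterministic equation for each continuous $B$.
We use three standard facts about the 2D equation \cite{KS}.
It is globally well posed in $L^2_tH^1\cap H^1_tH^{-1}$.
Bounded sets of $(x_0,\gamma,B)$ give states $x_1$ bounded in $H^1$.
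For smooth $f$, both $y$ and the solutions of the adjoint equation are smooth in space and $C^1$ in time on $(0,1)$.

The equation for $y$ is polynomial, and its linearization is invertible by \eqref{e:linear}.
By the implicit function theorem, $S$ is smooth in $(x,\gamma,B)$.
It maps bounded sets to precompact sets, so $J$ is compact.
Moreover $Au=\sigma\sum_l\int_0^1J_{s,1}q_lu_s^l\,ds$ is Hilbert--Schmidt.
This gives (A1). It also gives (A3) for $V=e^{\eta|x|^2}$.

For (A2), let $\kappa_0>0$ be a lower bound for $\kappa$. It\^o's formula gives
\[
d|x|^2\le\big(C-\tfrac32\kappa_0|x|_1^2\big)dt+dZ,\qquad d\langle Z\rangle\le C|x|^2dt,
\]
with $Z$ a local martingale. Put $a_t=\eta e^{\kappa_0(t-1)/2}$.
For small $\eta$, the process
\[
\exp\Big(a_t|x_t|^2+\frac{\kappa_0}2\int_0^ta_s|x_s|_1^2\,ds-Ct\Big)
\]
is a supermartingale. Hence, with $r=e^{-\kappa_0/2}$ and some $c>0$,
\begin{equation}\label{e:exp}
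\E\Big[V(x_1)\exp\Big(c\int_0^1|x|_1^2\,dt\Big)\Big]\le CV(x_0)^r .
\end{equation}

The first and second derivatives of $y$ in $(x,\gamma)$ solve the linear equation above.
By \eqref{e:bilinear}, their sources are bounded in $L^2_tH^{-1}$ by polynomials in $\sup|B|$, $\int|x|_1^2$, and the norms \eqref{e:linear} of lower derivatives.
The same estimate bounds $J_{s,1}$, and hence $|A|_{\rm HS}$.
Since $4/3<2$, for every $k$ we get
\[
\Theta^k\le C_k(1+\sup|B|)^{C_k}\exp\Big(\frac c2\int_0^1|x|_1^2\,dt\Big).
\]
Now \eqref{e:exp} and the Cauchy--Schwarz inequality prove (A2).

\subsection{Lorenz 96 with two noisy sites}

Let $e_j$ be the coordinate vectors. For $d\ge4$,
\begin{equation}\label{e:L96}
\cN(ae_j+be_{j+1},\,ae_j+be_{j+1})=-ab\,e_{j+2}.
\end{equation}
The bracket of the drift with $e_j$ and then $e_{j+1}$ is therefore $\pm e_{j+2}$.
Starting from $e_1,e_2$, this proves H\"ormander's condition, and hence (A4).

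For (A5) we use the scaling argument of \cite{JK}.
Replace $dB$ by a control.
Call a vector $e$ available if every state $x$ can be steered arbitrarily close to $x+e$ in arbitrarily short time.
Sums of available vectors are available, and so is every vector in the span of $e_1,e_2$.

Suppose that all multiples of $e$ are available.
Move by $\lambda e$, follow the drift for time $\lambda^{-2}$, and move by $-\lambda e$.
As $\lambda\to\infty$ the displacement tends to $\cN(e,e)$, so this vector is available.
By \eqref{e:L96} and induction, every vector is available.
Thus every state can be steered arbitrarily near $0$ at time $1$.
Continuity of $S$ in $B$ gives $\Prob(|S(x,B)|<\delta)>0$.
Lower semicontinuity makes this uniform on compact sets, which is (A5).

\subsection{Navier--Stokes with few noisy modes}

For (A4) we follow the quadratic-variation argument of Mattingly and Pardoux \cite{MP}.
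Work on the event that $B$ has covariations $\delta_{ll'}\,dt$ along dyadic partitions.
Let $\varphi$ be orthogonal to the range of $A$, and put $\varphi_s=J_{s,1}^*\varphi$.
Let $E$ be the space of mean-zero trigonometric polynomials $e$ with $\varphi_s\cdot e=0$ for all $s\in(0,1)$.
Then $E$ contains every $q_l$.
For $e\in E$, the adjoint equation gives
\[
0=\varphi_s\cdot\big(\kappa\Delta e+\tN(y_s,e)\big)+\sigma\sum_lB^l_s\;\varphi_s\cdot\tN(q_l,e).
\]
All the inner products here are $C^1$ in $s$.
The right side therefore has quadratic variation $\sigma^2\sum_l\int(\varphi_s\cdot\tN(q_l,e))^2ds$, which must vanish.
So $\tN(q_l,e)\in E$.

For complex Fourier modes, $\tN(e_j,e_k)$ is a nonzero multiple of $e_{j+k}$ whenever $j,k$ are not parallel and $|j|\ne|k|$.
Starting from $\pm(1,0),\pm(1,1)$, and adding one of these four vectors at each step under this restriction, one reaches every nonzero lattice point \cite[Section 4]{HM06}.
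Hence $E$ is dense and $\varphi_s=0$.
Letting $s\to1$ gives $\varphi=0$, which proves (A4).

For (A5), let $z_t=tf+\sigma\sum_lq_lB_t^l$.
Since $f$ is in the span of the $q_l$, the event $\sup_{t\le n}|z_t|\le\delta'$ has positive probability for all $n$ and $\delta'>0$.
On this event, for small $\delta'$, the energy estimate gives
\[
\frac d{dt}|x-z|^2\le-\kappa|x-z|^2+C\delta' .
\]
So $|x_n|$ is as small as we wish, uniformly over a bounded set of $x_0$, when $n$ is large and $\delta'$ is small.
This is (A5) with $x_*=0$.
The proofs of Theorems~\ref{t:finite} and~\ref{t:ergodic} are complete.

\section{What a schedule can and cannot stabilize}\label{s:limits}

\subsection{Adapted schedules}

\begin{proof}[Proof of Theorem~\ref{t:fail}]
Let $E_3$ be the vertical field, and give $\cX$ the metric in which $E_1,E_2,E_3$ are orthonormal.
For curvature $-1$ the structure equations are
\[
[E_3,E_1]=E_2,\qquad[E_3,E_2]=-E_1,\qquad[E_1,E_2]=-E_3 .
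\]
So $E_1,E_2$ are bracket generating, and the system is accessible and in (H).

Write $v=\sum_iv^iE_i$.
In this frame the damped tangent equation is $dv=-\sum_l(\operatorname{ad}_{E_l}v\circ dB^l+E_lu^l\,dt)$.
Its It\^o form is
\begin{align*}
dv^1&=(\tfrac12v^1-u^1)\,dt-v^3\,dB^2,\\
dv^2&=(\tfrac12v^2-u^2)\,dt+v^3\,dB^1,\\
dv^3&=v^3\,dt+v^2\,dB^1-v^1\,dB^2 .
\end{align*}
Since $u$ is adapted and square integrable, so is $v$, and the stochastic integrals have mean zero.
Thus $\E v^3_N=e^Nv_0^3$, whatever $u$ is.
This proves $\E|v_N|\ge e^N$.

Let $\phi_i$ be the coordinates of an isometric embedding, and take the observables $\phi_i$ and $\phi_i^2$.
Put $Z=\int_0^Nu\cdot dB$.
With all functions evaluated at $x_N$, a direct computation gives
\[
2\phi_iY_{\phi_i}-Y_{\phi_i^2}=\big((\phi_i-\E\phi_i)^2+\operatorname{Var}\phi_i\big)Z .
\]
The fields $E_l$ preserve volume, so by Lemma~\ref{l:mix} the law of $x_N$ converges to the normalized volume.
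Hence $\sum_i\operatorname{Var}\phi_i$ is bounded below for large $N$.
Set $\Sigma=\sum_i(|Y_{\phi_i}|+|Y_{\phi_i^2}|)$.
Summing the last identity gives $|Z|\le C\Sigma$.
The definition of $Y_{\phi_i}$ then gives $|v_N|\le\sum_i|\nabla\phi_i\cdot v_N|\le C\Sigma$.
Taking expectations finishes the proof.
\end{proof}

\subsection{Look-ahead schedules}

\begin{proof}[Proof of Theorem~\ref{t:scope}]
Assume (a), and use windows of length $T$ with $\cC=\cX$.
Lemma~\ref{l:rerun} gives a schedule with $\theta:=\sup_x\E|M|^q<1$.
The Markov property gives (b).

Assume (b).
Its case $n=1$ is (c), with $K=K_0$.

Assume (c).
Since $\Pi_{[T]}A_{[T]}=0$, we have $|\Pi_{[T]}J_{[T]}|\le|J_{[T]}-A_{[T]}K|$ on every path.
This gives (a).
\end{proof}

\end{document}
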